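# A SUPERLINEARLY CONVERGENT CONVOLUTION METHOD FOR CONTINUOUS EQUATIONS WITH ASYMPTOTICALLY HOMOGENEOUS ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive approximation method uses convolutions to solve equations that are only continuous. We show that convolutions can also give superlinear convergence. It suffices that the rescalings of the map at the solution approach homogeneous maps with an isolated zero, whose degrees need not be known. No Lipschitz continuity, semismoothness or nonsingular generalized Jacobian is required. Each step solves one linear least squares problem formed from a fixed, sufficiently rich family of convolutions, assumed to be evaluated exactly. Two lower bounds for deterministic methods show that the homogeneity cannot simply be dropped and that function values cannot replace the integrals.

**Key words** superlinear convergence, successive approximation, nonsmooth equation, convolution, Euler's identity.

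## 1 Introduction

Consider the equation

$$F(x)=0,\qquad x\in R^n, \tag{1}$$

where $F:R^n\to R^n$ is only continuous. Qi and Chen [2] split $F=f_k+g_k$ with $f_k$ smooth, for instance a convolution of $F$. Xu and Sun [1] modified their method so that $f_k$ is tested at a single point. In outline, the modification is as follows.

**The modified successive approximation method (MSAM)**

1. Find $d_k$ from $F(x_k)+f_k'(x_k)d=0$.
2. Obtain $x_{k+1}$ by an Armijo search on $\|f_k\|^2$ along $d_k$.
3. Keep $f_k$ if $\|g_k(x_{k+1})\|<\alpha\|F(x_{k+1})\|$. Otherwise take a closer approximation.

Under boundedness and nonsingularity assumptions, $F(x_k)\to0$ [1, Theorem 1]. For fast convergence, [1] suggests a hybrid with a known superlinear method.

The known methods, however, ask much more of $F$ than the MSAM does. The generalized Newton methods [3, 4] and the smoothing Newton methods [5, 6] use Lipschitz continuity, a semismoothness condition and nonsingular generalized Jacobians. Kummer's example [3] shows that Newton's method can fail for a Lipschitz homeomorphism that is differentiable at the solution. The extensions [7, 8] to non-Lipschitz maps keep a condition of semismoothness type and a Lipschitzian regularity assumption. Deflation [9] treats multiple roots, but needs higher derivatives.

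This raises a question. *Can the convolutions themselves give superlinear convergence, with linear subproblems, when $F$ is neither Lipschitz nor semismooth?*

We prove that they can at every asymptotically homogeneous zero (Definition 1, Theorem 1). Such a zero may be singular, and $F$ may be nowhere differentiable. If the limiting shape of $F$ is unique, almost any $3n$ kernels from an explicit family suffice. Theorem 2 gives the hybrid with the MSAM, and Theorems 3 and 4 are the lower bounds.

Our step fits Euler's identity for homogeneous functions to the convolutions. Fitting this identity to locate an unknown centre is an old idea. It was used for smooth minimization by Jacobson and Oksman [10] and for potential fields by Thompson [11]; see [12] for a related wavelet technique. The derivative with respect to the smoothing parameter also enters the Newton equation in [6]. Our contribution is the convergence theory for continuous maps with an unknown matrix degree. It rests on a bandwidth rule which, like the test in [1], uses one value of $F$.

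Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B$ is the closed unit ball, and $t^A=\exp(A\log t)$. The letter $C$ denotes positive constants independent of the iteration.

## 2 Method and Superlinear Convergence

We allow $F:R^n\to R^m$, so that the method can also be applied to the scalar function $\|F\|$.

**Definition 1** A continuous map $H:R^n\to R^m$ is a *profile* if its components are linearly independent, it vanishes exactly at $0$, and for some real matrix $A=A(H)$

$$H(tz)=t^AH(z)\qquad(t>0,\ z\in R^n).$$

A zero $x^*$ of $F$ is *asymptotically homogeneous* if every sequence $t_i\downarrow0$ has a subsequence along which $S_iF(x^*+t_iz)$ converges locally uniformly to a profile, for suitable $m\times m$ matrices $S_i$.

The zero has a *unique profile* if there are matrices $S(t)$ and one profile $H$ with $S(t)F(x^*+tz)\to H(z)$ locally uniformly as $t\downarrow0$. It has *remainder order* $\tau>0$ if, in addition, the error is $O(t^\tau)$ on $2B$.

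For a profile, the dimension of the span of $H(tB)$ does not depend on $t$, so this span is $R^m$. Since $H(tz)\to0$ as $t\downarrow0$, the eigenvalues of $A(H)$ have positive real parts. The following cases are covered.

(a) Let $F(x^*+z)=H(z)+o(\|z\|)$, where $H$ is positively homogeneous of degree one and vanishes only at $0$. Then $\|F\|$ has the unique profile $\|H\|$. An error $O(\|z\|^2)$ gives $\tau=1$. This includes Kummer's example.

(b) Let $F$ be locally Lipschitz with $\|F(x)\|\ge\mu\|x-x^*\|$ near $x^*$, where $\mu>0$. Suppose $F(x)-F'(x)(x-x^*)=o(\|x-x^*\|)$ at the points of differentiability. The maps $F(x^*+tz)/t$ are then precompact. Their limits satisfy $H'(z)z=H(z)$ almost everywhere, so they are homogeneous. Thus Definition 1 holds for $\|F\|$. This includes the setting of the semismooth Newton method.

(c) Let $F_i(x^*+z)=H_i(z)+o(\|z\|^{p_i})$, where the $H_i$ are continuous, linearly independent, homogeneous of degrees $p_i>0$, and have no common zero except $0$. Then $F$ has a unique profile, and so does its product with any invertible matrix. A planar example is $F(re^{i\vartheta})=r^{1/3}e^{w(\vartheta)+i\vartheta}$, with $w$ continuous, $2\pi$-periodic and nowhere differentiable.

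Fix a smooth function $\phi$ that is positive inside $B$ and zero elsewhere. Put $\varphi_a(z)=\phi(z)e^{a^Tz}$. For given $a_1,\dots,a_N\in R^n$, define

$$f^j(x,h)=\int F(x+hz)\varphi_{a_j}(z)\,dz,\qquad j=1,\dots,N.$$

Up to a constant factor, each $f^j(\cdot,h)$ is a convolution approximation of $F$ with bandwidth $h$. It is smooth in $(x,h)$. Let $\omega(\rho)=1/\log(e+1/\rho)$.

**The Euler convolution method (ECM)**

Given $x_0$ and $h_0>0$, for $k\ge0$:

1. Evaluate $f^j$, $\partial_xf^j$ and $\partial_hf^j$ at $(x_k,h_k)$. Put $W_k=\big(\sum_jf^j(f^j)^T\big)^{-1/2}$.
2. Find the vector $d_k$ and the $m\times m$ matrix $A_k$ that minimize
$$\sum_{j=1}^N\big\|W_k\big(Af^j+\partial_xf^j\,d-h_k\partial_hf^j\big)\big\|^2 .$$
3. Set $x_{k+1}=x_k+d_k$, and stop if $F(x_{k+1})=0$. Otherwise put
$$\rho_k=\|W_kF(x_{k+1})\|,\qquad h_{k+1}=\omega(\rho_k)h_k .$$

A step is *well defined* if the matrix in Step 1 is invertible and the minimizer in Step 2 is unique. Each step uses the same number of linear functionals of $F$.

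**Assumption 1** $F$ is continuous and $x^*$ is an asymptotically homogeneous zero.

We normalize the rescalings by

$$\Gamma(t)=\int_BF(x^*+tz)F(x^*+tz)^Tdz,\qquad G_t(z)=\Gamma(t)^{-1/2}F(x^*+tz).$$

Suppose $\tilde G=SF(x^*+t\,\cdot)$ has an invertible Gram matrix $\tilde\Gamma=\int_B\tilde G\tilde G^T$. Then $\Gamma(t)$ is invertible, and $G_t=Q\tilde\Gamma^{-1/2}\tilde G$ with $Q$ orthogonal. Hence $G_t$ is defined for small $t$, and every sequence $G_{t_i}$ with $t_i\downarrow0$ has a subsequence converging to a profile.

Let $\mathcal H$ consist of these limits and their products with orthogonal matrices. By a diagonal argument, $\mathcal H$ is compact for locally uniform convergence, and

$$\varepsilon(t):=\min_{H\in\mathcal H}\max_{2B}\|G_t-H\|\to0\qquad(t\downarrow0).$$

If the profile is unique, all members of $\mathcal H$ are invertible linear images of it. If the remainder order is $\tau$, the formula for $G_t$ gives $\varepsilon(t)=O(t^\tau)$.

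For a continuous map $G$ on $B$, define its *data* by

$$u(a)=\int G\varphi_a,\qquad J(a)=-\int G\,\nabla\varphi_a^T,\qquad r(a)=-\int G\operatorname{div}(z\varphi_a).$$

For $G(z)=F(x+hz)$ and $a=a_j$, these equal $f^j$, $h\partial_xf^j$ and $h\partial_hf^j$.

Now let $G=H(\cdot-\xi)$ with $H$ a profile. Then $\int G(\xi+t(z-\xi))\varphi_a(z)\,dz=t^{A(H)}u(a)$. Changing variables and differentiating at $t=1$ gives a weak form of Euler's identity:

$$r(a)=J(a)\xi+A(H)u(a). \tag{2}$$

**Assumption 2** For every $H\in\mathcal H$ and $\|\xi\|\le\frac12$, the data of $H(\cdot-\xi)$ have the following property. The equations

$$J(a_j)v+Mu(a_j)=0,\qquad j=1,\dots,N, \tag{3}$$

in a vector $v$ and a matrix $M$ have only the zero solution.

The first lemma shows that this restricts the kernels and places no further condition on $F$.

**Lemma 1** Suppose that Assumption 1 holds.

(i) If $a_1,a_2,\dots$ is dense in $B$, then Assumption 2 holds for all sufficiently large $N$.

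(ii) If the profile is unique and $N\ge m+2n$, then Assumption 2 holds for almost every $(a_1,\dots,a_N)$.

**Proof** Let $G=H(\cdot-\xi)$ with $\|\xi\|<1$. We first show that $a\mapsto J(a)v+Mu(a)$ vanishes identically only if $(v,M)=0$.

This function is the Laplace transform of the compactly supported distribution $\phi\,(\partial_vG+MG)$, so it is analytic. If it vanishes identically, then $\partial_vG+MG=0$ inside $B$. Mollifying, integrating along lines and passing to the limit, we get

$$G(\xi+sv)=e^{-sM}G(\xi)=0$$

for small $s$. Since $H$ vanishes only at $0$, we have $v=0$. Then $MH=0$ near $0$, and so $M=0$.

(i) Consider the compact set of all $(H,\xi,v,M)$ with $H\in\mathcal H$, $\|\xi\|\le\frac12$ and $(v,M)$ of unit length. The subsets on which (3) holds are closed and decrease with $N$. Their intersection is empty by the first part. Hence one of them is empty.

(ii) We count dimensions, as in [13]. The property in Assumption 2 is unchanged by an invertible linear map of $R^m$, so one profile suffices.

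Suppose (3) has a nonzero solution. Then some component of $J(a)v+Mu(a)$ vanishes at every $a_j$ but not identically. After scaling, it has the form

$$\psi(\theta,a)=J_i(a)v+\ell^Tu(a),\qquad \theta=(\xi,v,\ell),\quad\|\xi\|<1,\quad\|(v,\ell)\|=1,$$

where $J_i$ is a row of $J$. The function $\psi$ is smooth in $(\theta,a)$ and analytic in $a$. The parameter $\theta$ ranges over a manifold of dimension $2n+m-1$.

For each $j$, analyticity gives a multi-index $\beta_j$ with

$$\partial_a^{\beta_j}\psi(\theta,a_j)=0,\qquad\nabla_a\partial_a^{\beta_j}\psi(\theta,a_j)\ne0 .$$

For fixed $i,\beta_1,\dots,\beta_N$, these conditions define a submanifold of codimension $N$ in the space of $(\theta,a_1,\dots,a_N)$. Its dimension is $2n+m-1+nN-N<nN$. Its projection to $R^{nN}$ therefore has measure zero. There are only countably many choices of the indices. ∎

Take kernels as in (i). The vectors $u(a_j)$ span $R^m$, so (2) with $\xi=0$ shows that $A(H)$ depends continuously on $H\in\mathcal H$. Let $p_-$ and $p_+$ be the least and greatest real parts of the eigenvalues of these matrices. Then $0<p_-\le p_+<\infty$.

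The next estimate is analogous to the Potter bounds of regular variation; see [14].

**Lemma 2** Suppose that Assumption 1 holds and $0<\gamma<p_-$. For all small $t$ and all $z\in B$,

$$C^{-1}\|z\|^{p_++\gamma}\le\|G_t(z)\|\le C\|z\|^{p_--\gamma}. \tag{4}$$

**Proof** The matrices $A(H)$ form a compact set. So there is $s\in(0,1)$ such that, for all of them,

$$\|s^A\|\le\tfrac12s^{p_--\gamma},\qquad\|s^{-A}\|\le\tfrac12s^{-p_+-\gamma}.$$

Write $G_t(sz)=M_tG_{st}(z)$, where $M_t=\Gamma(t)^{-1/2}\Gamma(st)^{1/2}$. Then

$$M_tM_t^T=\int_BG_t(sz)G_t(sz)^Tdz .$$

This differs by $O(\varepsilon(t))$ from $s^A(s^A)^T$, where $A=A(H)$ for a nearest $H\in\mathcal H$. Hence, for small $t$,

$$\|M_t\|\le s^{p_--\gamma},\qquad\|M_t^{-1}\|\le s^{-p_+-\gamma}.$$

By compactness of $\mathcal H$, we also have $C^{-1}\le\|G_t\|\le C$ on the shell $s\le\|z\|\le1$ for small $t$. If $s^{l+1}<\|z\|\le s^l$, then

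$$G_t(z)=M_tM_{st}\cdots M_{s^{l-1}t}\,G_{s^lt}(s^{-l}z),$$

and (4) follows. ∎

**Lemma 3** Suppose that Assumptions 1 and 2 hold. If $h_k$ is small and $\|x_k-x^*\|\le h_k/2$, then the step is well defined and

$$\|x_{k+1}-x^*\|\le C\varepsilon(h_k)h_k . \tag{5}$$

The matrix $T=W_k\Gamma(h_k)^{1/2}$ and its inverse have norms at most $C$. Moreover, $A_k$ is similar to a matrix within $C\varepsilon(h_k)$ of $A(H)$ for some $H\in\mathcal H$.

**Proof** Write $h=h_k$, $\Gamma=\Gamma(h)$ and $\xi=(x^*-x_k)/h$. Then

$$F(x_k+hz)=\Gamma^{1/2}G_h(z-\xi).$$

Let $\tilde u_j,\tilde J_j,\tilde r_j$ be the data of $G_h(\cdot-\xi)$ at $a_j$. They differ by $O(\varepsilon(h))$ from those of $H(\cdot-\xi)$, where $H\in\mathcal H$ is nearest to $G_h$.

By Assumption 2 and compactness, the linear map

$$(v,M)\mapsto(\tilde J_jv+M\tilde u_j)_{j\le N}$$

is bounded below, uniformly for small $h$. Taking $v=0$, we see that $\sum_j\tilde u_j\tilde u_j^T$ and its inverse are bounded. Thus $W_k$ exists. Since $T\big(\sum_j\tilde u_j\tilde u_j^T\big)T^T=I$, both $T$ and $T^{-1}$ are bounded.

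With $v=d/h$ and $M=\Gamma^{-1/2}A\Gamma^{1/2}$, the objective in Step 2 becomes

$$\sum_j\|T(\tilde J_jv+M\tilde u_j-\tilde r_j)\|^2 .$$

It has a unique minimizer. By (2), its value at $(\xi,A(H))$ is $O(\varepsilon(h)^2)$. The minimizer therefore lies within $C\varepsilon(h)$ of $(\xi,A(H))$. ∎

If $F=H(\cdot-x^*)$ for a profile $H$, then $\varepsilon\equiv0$ and this step is exact.

**Theorem 1** Suppose that Assumptions 1 and 2 hold.

(i) For every $\eta\in(0,\frac12]$ there is $\bar h>0$ with the following property. If $h_0\le\bar h$ and $\|x_0-x^*\|\le h_0/2$, then the ECM is well defined. Unless it stops at $x^*$,

$$\frac{h_{k+1}}{h_k}\le\eta,\qquad\frac{\|x_{k+1}-x^*\|}{h_{k+1}}\le\eta\qquad(k\ge0), \tag{6}$$

and both ratios tend to zero. In particular, $x_k\to x^*$ R-superlinearly.

(ii) Suppose the remainder order is $\tau$, and fix $\delta>0$. In Step 3 use instead

$$h_{k+1}=\rho_k^{1/(\alpha_k+\delta)}h_k,$$

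where $\alpha_k$ is the greatest real part of an eigenvalue of $A_k$. Then (i) remains true, and the R-order is at least $1+\tau p_-/(p_++\delta)$.

(iii) Suppose $\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|$ near $x^*$, with $\mu>0$. Use instead $h_k=K\|F(x_k)\|$ with $K\ge2/\mu$. Then the convergence is locally Q-superlinear. If the remainder order is $\tau$, the Q-order is at least $1+\tau$.

**Proof** Suppose $h_k$ is small and $\|x_k-x^*\|\le h_k/2$. Put $z=(x_{k+1}-x^*)/h_k$ and $t=\|z\|$. By (5), $t\le C\varepsilon(h_k)$. Since $\rho_k=\|TG_{h_k}(z)\|$, Lemmas 2 and 3 give

$$C^{-1}t^{p_++\gamma}\le\rho_k\le Ct^{p_--\gamma}. \tag{7}$$

In particular, the method can stop only at $x^*$.

(i) The ratios in (6) are $\omega(\rho_k)$ and $t/\omega(\rho_k)$. By (7), they are at most

$$\omega(Ct^{p_--\gamma})\qquad\text{and}\qquad t\log\big(e+Ct^{-p_+-\gamma}\big).$$

Both bounds tend to zero with $t$. For small $\bar h$, induction gives (6). Hence $h_k\to0$, and both ratios tend to zero.

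(ii) All matrices $A(H)$ are now similar, so $\alpha_k\to p_+$ as $h_k\to0$, by Lemma 3. Take $\gamma\le\delta/4$. For small $h_k$ we have $\alpha_k+\delta\ge p_++\delta/2$ and $\rho_k<1$. So (7) gives

$$\rho_k^{1/(\alpha_k+\delta)}\ge C^{-1}t^{(p_++\delta/4)/(p_++\delta/2)} .$$

The exponent on the right is less than one. Both ratios again tend to zero with $t$, and the induction goes through.

Also $t\le Ch_k^\tau$, so $\rho_k\le Ch_k^{\tau(p_--\gamma)}$. Since $\gamma$ can be arbitrarily small, every $q<1+\tau p_-/(p_++\delta)$ satisfies $h_{k+1}\le h_k^q$ for large $k$.

(iii) Here $2\|x_k-x^*\|\le h_k\le KL\|x_k-x^*\|$. The assertion follows from (5) by induction. ∎

Thus in case (a) with an $O(\|z\|^2)$ error, $2n+1$ generic kernels applied to $\|F\|$ give quadratic convergence under the rule in (iii). Nothing beyond continuity is required of $F$ at other points.

We now return to (1). Denote the iterates of the MSAM by $y_j$.

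**The hybrid method**

For $j=0,1,\dots$:

1. Stop if $F(y_j)=0$. Otherwise start the ECM with $x_0=y_j$ and $h_0=\omega(\|F(y_j)\|)$.
2. Stop if the ECM finds a zero. Continue it as long as its steps are well defined and
$$\|x_{k+1}-x_k\|\le h_k/4,\qquad h_{k+1}\le h_k/2,\qquad\|F(x_{k+1})\|\le2^{-k}. \tag{8}$$
3. At the first failure, discard this run and compute $y_{j+1}$ from $y_j$ by the MSAM.

The ECM may be applied to $F$ throughout, or to $\|F\|$ throughout.

**Theorem 2** Suppose the MSAM either stops at a zero or generates a bounded sequence with $F(y_j)\to0$, as in [1, Theorem 1]. Suppose Assumptions 1 and 2 hold at every zero, for the map to which the ECM is applied. Then the hybrid method takes finitely many MSAM steps. It either stops at a zero or converges to one R-superlinearly.

**Proof** Suppose a run of the ECM continues forever. By (8), it converges to a zero $\bar x$, and

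$$\|x_k-\bar x\|\le\sum_{i\ge k}h_i/4\le h_k/2 .$$

Since $h_k\to0$, Theorem 1(i) applies from some index on.

It remains to exclude infinitely many discarded runs. In that case a subsequence of $y_j$ tends to a zero $x^*$. Lemma 2, with one fixed $t$, gives

$$C^{-1}\|x-x^*\|^{p_++\gamma}\le\|F(x)\|\le C\|x-x^*\|^{p_--\gamma}$$

near $x^*$. So $h_0\to0$ and $\|y_j-x^*\|/h_0\to0$ along the subsequence.

Choose $\eta\le1/8$ with $\eta^{p_--\gamma}\le1/2$. For large $j$ in the subsequence, (6) holds and $\|x_0-x^*\|\le\eta h_0$. Then

$$\|x_{k+1}-x_k\|\le2\eta h_k\le h_k/4,\qquad\|F(x_{k+1})\|\le C(\eta^{k+1}h_0)^{p_--\gamma}\le2^{-k}.$$

This run satisfies (8) and is never discarded, a contradiction. ∎

If the level set of [1] is bounded, Lemma 2 shows that there are finitely many zeros. Lemma 1 then provides kernels that work for all of them.

## 3 Two Lower Bounds

A *method* in this section is deterministic. It chooses measurements of $F$ one at a time, using the earlier answers, and announces an approximation $x_N$ after the $N$th measurement.

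First we allow any continuous linear functional on $C(R^n,R^n)$ as a measurement. This includes values, convolutions and derivatives of convolutions. Sikorski [15] proved that bisection is optimal under linear measurements for smooth functions with a sign change. We need a bound for maps that are also well conditioned.

**Theorem 3** Let $0<\epsilon\le\frac12$. For every method using continuous linear measurements, there is a map $F$ such that $F-\mathrm{id}$ is $\epsilon$-Lipschitz and its zero $x^*$ satisfies

$$\|x_N-x^*\|\ge\tfrac12(\epsilon/2)^{2N}\qquad\text{for all }N\ge1 .$$

**Proof** We take $F(x)=(\psi(x_1),x_2,\dots,x_n)$, where the subscripts in this formula denote coordinates. For an interval $I$, let $X(I)$ be the space of Lipschitz functions on $R$ that vanish outside $I$. Let $X_\epsilon(I)$ consist of those with constant at most $\epsilon$. It is compact in the supremum norm.

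We maintain an interval $I=[c-r,c+r]$ and a continuous affine map $T:X(I)\to C(R)$. For all $g\in X_\epsilon(I)$ we require that:

- $Tg-\mathrm{id}$ is $\epsilon$-Lipschitz;
- $(Tg)(s)=s-c+g(s)$ on $I$;
- $\psi=Tg$ agrees with all answers given so far.

Initially $I=[-1,1]$ and $Tg=\mathrm{id}+g$.

The next measurement is a continuous affine function of $g$. Let $\lambda$ be its linear part. Consider the intervals $[c-\epsilon r,c]$ and $[c,c+\epsilon r]$. Name them $I'$ and $I''$ so that

$$\max_{X_1(I')}\lambda\ \le\ \max_{X_1(I'')}\lambda=:\mu,$$

and let $b\in X_1(I'')$ attain $\mu$. Let $c'$ be the midpoint of $I'$. Let $w\in X(I)$ equal $1$ on $I'\cup I''$ and be affine on the two remaining parts of $I$. For $g\in X(I')$ put

$$Sg=(c-c')w+g-\lambda(g)\,b/\mu,$$

omitting the last term if $\mu=0$.

If $g\in X_\epsilon(I')$, each of the three terms is $\epsilon$-Lipschitz. Their derivatives are supported on intervals with disjoint interiors, so $Sg\in X_\epsilon(I)$. The value $\lambda(Sg)$ does not depend on $g$, and we give the corresponding answer. Also $(TSg)(s)=s-c'+g(s)$ on $I'$. Hence $(I',TS)$ has the required properties, with $r$ replaced by $\epsilon r/2$.

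After each announcement we make the same move with $\lambda=0$. We choose $I'$ so that its interior omits the first coordinate of $x_N$.

The sets $TX_\epsilon(I)$ are compact and nested, so they have a common element $\psi$. At every stage, the zero of $\psi$ lies within $\epsilon r\le r/2$ of $c$. After the $N$th announcement $r=(\epsilon/2)^{2N}$, which gives the bound. ∎

The rescalings $F(x^*+tz)/t$ of this map are precompact, and their limits are bi-Lipschitz homeomorphisms. So it has every property in Definition 1 except homogeneity of the limits.

The second bound concerns exact profiles, for which one step of the ECM can find the solution.

**Theorem 4** Let $n\ge2$ and let $\kappa(N)\to\infty$, however slowly. For every method using only values of $F$, there are a point $x^*$ and a profile $H:R^n\to R^n$ with $A(H)=I$ such that, for $F=H(\cdot-x^*)$,

$$\|x_N-x^*\|\ge e^{-N\kappa(N)}\qquad\text{for infinitely many }N .$$

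**Proof** We proceed in phases $q=1,2,\dots$. A phase starts with a closed ball $D$ of radius at most $1$ that contains no earlier query. It also starts with maps $H_c$, $c\in D$, which are positively homogeneous of degree one and smooth in $(c,z)$ for $z\ne0$. Each $F_c=H_c(\cdot-c)$ agrees with all earlier answers. Initially $D=B$ and $H_c=\mathrm{id}$.

For some $L\ge1$ depending on the phase,

$$\|F_c(x)-F_{c'}(x)\|\le L\|c-c'\|(1+\|x-c\|)\qquad(c,c'\in D).$$

Put $\gamma=2^{-q-1}/(5L)$. At each query or announcement $x$, replace the current ball, of radius $r$, by a sub-ball of radius $\gamma r$ at distance at least $r/4$ from $x$. Answer a new query by $y=F_{c'}(x)$, where $c'$ is the new centre. Answer a repeated query as before. For every $c$ in the new ball,

$$\|y-F_c(x)\|\le L\gamma r(1+\|x-c\|)\le2^{-q-1}\|x-c\|. \tag{9}$$

During a phase the radius decreases geometrically. Hence we eventually reach an announcement $x_N$ whose distance from the current ball is at least $e^{-N\kappa(N)}$. We end the phase there.

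Let $\zeta_i$ be the distinct queries made so far and $y_i$ their answers. Since $n\ge2$, the current ball has an interior point lying on no line through two of the $\zeta_i$. Take a small ball $D'$ about it, inside the current ball, such that the sets of directions

$$\{(\zeta_i-c)/\|\zeta_i-c\|:c\in D'\}$$

are pairwise disjoint. Choose smooth functions $0\le\chi_i\le1$ on the sphere, with disjoint supports and equal to $1$ on these sets. For $c\in D'$, replace $H_c$ by

$$H_c(z)+\|z\|\sum_i\chi_i\Big(\frac z{\|z\|}\Big)\frac{y_i-F_c(\zeta_i)}{\|\zeta_i-c\|}.$$

The new maps agree with all answers. By (9), the change is at most $2^{-q-1}\|z\|$. The next phase starts from $D'$.

The balls shrink to a point $x^*$. The maps $H_{x^*}$ converge uniformly on the sphere to a continuous homogeneous map $H$ that agrees with all answers. Since $\|H(z)-z\|\le\frac12\|z\|$, we have $z^TH(z)>0$ for $z\ne0$. Thus $H$ is a profile. The stated bound holds at the end of every phase. ∎

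In particular, no deterministic method based on values has R-order greater than one on all such maps. Theorem 1(ii) gives orders arbitrarily close to two from convolutions, for unique profiles with $p_-=p_+$ and $\tau=1$.

## 4 Some Discussions

Our results count integrals, in keeping with the use of convolutions in [1, 2]. They do not bound the cost of quadrature. Theorem 4 shows that, for arbitrary continuous profiles, no deterministic quadrature with a bounded number of nodes can preserve the order of convergence. It leaves open whether values alone can give superlinear convergence with no definite rate. Neither lower bound covers randomized methods.

When the profile is not unique, the number of kernels in Lemma 1(i) depends on $F$, although it stays fixed during the iteration.

Definition 1 permits an arbitrary linear rescaling of the equations but only a scalar rescaling of the unknowns. For example, $F(x)=(x_2-x_1^2,\ x_1x_2)$ is not covered, because its limit $(z_2,\ z_1z_2)$ vanishes on a line. Such zeros seem to require kernels whose shape changes with the bandwidth.
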